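# Knots and the worst-case particle overhead of sequential Monte Carlo algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knots, introduced by Bon and Lee, are transformations of Feynman–Kac models that never increase the asymptotic variance of a particle filter. We determine how much of this guarantee remains with finitely many particles, for normalising constant estimates under multinomial resampling at every step. Suppose a filter with horizon $n$ and $N$ particles has relative variance at most $\varepsilon^2N_0/N$ for all $N\ge N_0$. We prove that, after any sequence of knots, order $N_0\,n/\log^2n$ particles suffice for mean absolute relative error $\varepsilon$. For every $\varepsilon\le1$ and all large $n$, this order is attained by one adapted knotset, the knotset with the smallest asymptotic variance. In particular, there are finite-state models on which the bootstrap filter is accurate with order $n$ particles whilst the fully-adapted filter needs order $n^2/\log^2n$. These models do not mix, and their weights grow with $n$. The upper bound needs no mixing or boundedness assumption: the mean absolute error is at most a constant times $\sqrt n/\log n$ times the standard error predicted by the asymptotic variance.

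*Keywords:* Particle filters, Feynman–Kac models, non-asymptotic bounds, full adaptation, Rao–Blackwellisation

## 1 Introduction

Sequential Monte Carlo (SMC) algorithms give unbiased estimates of normalising constants, such as the likelihood of a state-space model. These estimates are used for model comparison and within particle Markov chain Monte Carlo (Andrieu et al., 2010). Many particle filters target the same constant, so a user must choose between them, and the usual criterion is the asymptotic variance as the number of particles $N$ grows.

Two classical ways to improve the bootstrap filter (Gordon et al., 1993) are full adaptation (Pitt and Shephard, 1999) and Rao–Blackwellisation (Doucet et al., 2000). Johansen and Doucet (2008) showed that full adaptation can increase the asymptotic variance of a filtering estimate. Bon and Lee (2025) traced this effect to the terminal step. They expressed both techniques through an operation called a *knot*, proved that non-terminal knots order the asymptotic variance for every test function, and showed that the *adapted knotset* is the best single knotset. For normalising constants, their theory implies that full adaptation never increases the asymptotic variance.

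An asymptotic ordering does not say how many particles are needed before it becomes relevant. For stable models with horizon $n$, order $n$ particles control the variance (Cérou et al., 2011; Whiteley et al., 2012), and the asymptotic variance describes the error in that regime (Bérard et al., 2014). Le Fay et al. (2026) give finite-sample bounds for SMC samplers under assumptions on the mixing of the kernels. Knots, however, apply to arbitrary models. The closest result at that level of generality is due to Golowich et al. (2026). They bound the sampling error by $O(n/\sqrt N)$ under $\chi^2$-divergence and coverage conditions, and show that these conditions allow the finite-sample variance to grow exponentially with $n$.

This paper finds the worst-case factor by which knots can increase the number of particles required. We assume a finite-sample variance bound for the original filter and ask for the corresponding mean absolute error after knots are applied. The factor is of order $n/\log^2n$, uniformly over error levels $\varepsilon\in(0,1]$. The use of two error criteria is necessary, since no finite factor exists if either one is used on both sides.

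The result has two parts. The first is an inequality between mean absolute error and asymptotic variance that holds for every model and every non-negative test function. It improves the direct martingale bound, and the horizon dependence in Golowich et al. (2026), by a factor of order $\log n$. The second is a model whose bootstrap filter behaves well, but whose adapted knot-model attains the inequality. Thus the logarithm is the whole of the possible improvement. All results concern multinomial resampling at every step. Our constants are explicit but large, and we make no attempt to optimise them.

Section 2 recalls particle filters and knots. Section 3 defines the particle overhead and states our main theorem. Sections 4 and 5 present the upper bound and the extremal example, and Section 6 discusses their scope. Proofs are in the appendices.

## 2 Background

### 2.1 Notation and Feynman–Kac models

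We write $[a:b]=\{a,\dots,b\}$, $\mu(f)=\int f\,\mathrm d\mu$ and $x_+=\max(x,0)$. Logarithms are natural unless a base is shown. For a Markov kernel $K$ and a function $H\ge0$, set $K^H(x,\mathrm dy)=K(x,\mathrm dy)H(y)/K(H)(x)$, with $K^H(x,\cdot)=K(x,\cdot)$ where $K(H)(x)=0$. The same notation applies to probability measures.

A Feynman–Kac model $\mathcal M=(M_{0:n},G_{0:n})$ has an initial law $M_0$, Markov kernels $M_1,\dots,M_n$ and non-negative potentials $G_0,\dots,G_n$. Put

$$Q_p(x,\mathrm dy)=G_{p-1}(x)M_p(x,\mathrm dy),\qquad Q_{q,p}=Q_{q+1}\cdots Q_p,\qquad Q_{p,p}=\mathrm{Id}.$$

The predictive measures are $\gamma_p=M_0Q_{0,p}$, the updated terminal measure is $\hat\gamma_n(\varphi)=\gamma_n(G_n\varphi)$, and the normalising constant is $Z=\hat\gamma_n(1)$. We assume that $Z$ and all $\gamma_p(1)$ are positive and finite, and write $\hat\eta_n=\hat\gamma_n/Z$.

### 2.2 Particle filters

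The bootstrap filter for $\mathcal M$ can be described by random measures. Start from $\mu_0=M_0$. At time $p$, let $A_p=\mu_p(1)$, draw $\zeta_p^1,\dots,\zeta_p^N$ independently from $\mu_p/A_p$, and set

$$\gamma_p^N=\frac{A_p}{N}\sum_{i=1}^N\delta_{\zeta_p^i},\qquad \mu_{p+1}=\gamma_p^NQ_{p+1}.$$

For $p\ge1$, each draw selects a parent with probability proportional to $G_{p-1}$ and moves it by $M_p$. If $A_p=0$, then $\gamma_p^N$ and all later measures are zero. The estimates are $\hat\gamma_n^N(\varphi)=\gamma_n^N(G_n\varphi)$, $Z^N=\hat\gamma_n^N(1)$ and $\hat\eta_n^N=\hat\gamma_n^N/Z^N$. When $Z^N=0$, we let $\hat\eta_n^N$ be any fixed probability measure.

Let $\mathcal F_p$ contain the particles and their ancestry up to time $p$, with $\mathcal F_{-1}$ trivial. Then $\mathbb E[\gamma_p^N(f)\mid\mathcal F_{p-1}]=\mu_p(f)$ and $\mathbb E\mu_p(f)=\gamma_p(f)$. For $f,g\ge0$ and any constant $c$, conditional independence gives

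$$\mathbb E[\gamma_p^N(f)\gamma_p^N(g)\mid\mathcal F_{p-1}]=\Big(1-\frac1N\Big)\mu_p(f)\mu_p(g)+\frac{A_p}{N}\mu_p(fg),\tag{1}$$

$$\operatorname{Var}[\gamma_p^N(f)\mid\mathcal F_{p-1}]\le\frac{A_p}{N}\mu_p\{(f-c)^2\}.\tag{2}$$

### 2.3 Asymptotic variance

The asymptotic variance of $\hat\gamma_n^N(\varphi)/Z$ is

$$\hat\sigma^2(\varphi)=\sum_{p=0}^n\hat v_{p,n}(\varphi),\qquad \hat v_{p,n}(\varphi)=\frac{\gamma_p(1)\gamma_p\{Q_{p,n}(G_n\varphi)^2\}-\hat\gamma_n(\varphi)^2}{Z^2}.$$

We abbreviate $v_p=\hat v_{p,n}(1)$, $\sigma^2=\hat\sigma^2(1)$ and $h_p=Q_{p,n}(G_n)$.

The process $W_p=\gamma_p^N(h_p)/Z$ is a martingale from $W_{-1}=1$ to $W_n=Z^N/Z$ (Del Moral, 2004). Apply (2) with $c=Z/\gamma_p(1)$, followed by the Cauchy–Schwarz inequality, to each increment. This gives

$$\mathbb E\Big|\frac{Z^N}{Z}-1\Big|\le\sum_{p=0}^n\sqrt{\frac{v_p}{N}}\le\sqrt{n+1}\,\frac{\sigma}{\sqrt N}.\tag{3}$$

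The bound (3) is the counterpart, in this notation, of Theorem 3.2 of Golowich et al. (2026). We claim no novelty for it.

### 2.4 Knots

A knot for $\mathcal M$ is a triple $(t,R,K)$ with $t<n$ and $M_t=RK$. Applying it makes the replacements

$$M_t^*=R,\qquad G_t^*=K(G_t),\qquad M_{t+1}^*=K^{G_t}M_{t+1}.$$

We write $\mathcal M^*\preccurlyeq\mathcal M$ if $\mathcal M^*$ is obtained by finitely many knots, and mark its quantities with an asterisk.

The adapted knot takes $R=\mathrm{Id}$ and $K=M_t$. At time zero it takes $R=\delta_0$ and $K(0,\cdot)=M_0$. The adapted knotset applies these knots at times $n-1,\dots,0$. For $n\ge2$ it yields

$$\begin{gathered}M_0^*=\delta_0,\qquad M_p^*=M_{p-1}^{G_{p-1}}\ \ (1\le p<n),\qquad M_n^*=M_{n-1}^{G_{n-1}}M_n,\\ G_p^*=M_p(G_p)\ \ (p<n),\qquad G_n^*=G_n.\end{gathered}\tag{4}$$

**Theorem 2.1** (Bon and Lee, 2025, Proposition 3.13 and Theorem 4.4). *If $\mathcal M^*\preccurlyeq\mathcal M$, then $\hat\gamma_n^*=\hat\gamma_n$ and $\gamma_p^*(1)=\gamma_p(1)$ for all $p$. Moreover, $\hat\sigma_*^2(\varphi)\le\hat\sigma^2(\varphi)$ whenever $\varphi$ is $\hat\eta_n$-integrable and $\hat\sigma^2(\varphi)<\infty$.*

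## 3 The particle overhead of knots

A finite-sample version of Theorem 2.1 would say that a knot-model matches the accuracy of the original once its particle number is multiplied by some factor. We first identify a sense in which such a statement can hold.

### 3.1 Two comparisons with no finite overhead

**Example 3.1** (Delayed coin). Let $Y\ge1$ have finite mean and infinite variance, and let $C$ be an independent fair coin with values in $\{0,1\}$. Take $n=3$, with states $X_0=Y$ and $X_1=X_2=X_3=(Y,C)$, and

$$G_0=1/Y,\qquad G_1=Y,\qquad G_2=C+Y(1-C),\qquad G_3=2C.$$

Let $\mathcal M^*$ result from the adapted knot at time 1.

**Example 3.2** (Unseen state). For $a\ge2$, take $n=1$ and state space $\{0,1\}$, with

$$M_0(\{1\})=a^{-4},\qquad M_1=\mathrm{Id},\qquad G_0(0)=1,\quad G_0(1)=a^5,\qquad G_1=1_{\{0\}}.$$

Let $\mathcal M^*$ result from the adapted knot at time 0.

**Proposition 3.3** (No comparison in a single criterion).

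1. *In Example 3.1, $\sup_NN\operatorname{Var}(Z^N)<\infty$, but $\operatorname{Var}(Z_*^N)=\infty$ for every $N\ge2$.*
2. *In Example 3.2, $\mathbb E|Z^N/Z-1|\le3/a$ for every $N$, but $\mathbb P(Z_*^N=0)\ge1-N/a$.*

Hence variance before a knot does not control variance afterwards, and the same is true of mean absolute error. Both failures occur with one knot and a fixed horizon.

### 3.2 A sharp comparison

Variance before a knot does control mean absolute error afterwards. The following definition measures the cost of this transfer.

**Definition 3.4** (Particle overhead). For $\varepsilon\in(0,1]$, let $\Lambda_n(\varepsilon)$ be the infimum of the numbers $\Lambda>0$ with the following property. Whenever a model $\mathcal M$ with horizon $n$ and a number $N_0\ge1$ satisfy

$$\operatorname{Var}(Z^N/Z)\le\varepsilon^2N_0/N\quad\text{for all }N\ge N_0,\tag{5}$$

every $\mathcal M^*\preccurlyeq\mathcal M$ satisfies $\mathbb E|Z_*^N/Z-1|\le\varepsilon$ for all $N\ge\Lambda N_0$.

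If no knots were allowed, $\Lambda=1$ would have this property. Our main result gives the order of the overhead when they are.

**Theorem 3.5** (Order of the particle overhead). *There are absolute constants $c_1,c_2,n_0>0$ such that, for all $n\ge n_0$ and $\varepsilon\in(0,1]$,*

$$c_1\frac{n}{\log^2n}\le\Lambda_n(\varepsilon)\le c_2\frac{n}{\log^2n}.$$

*The lower bound holds even if only finite-state models and one application of the adapted knotset are allowed.*

The adapted knotset is therefore best among knotsets for asymptotic variance (Bon and Lee, 2025, Theorem 5.1), and within a constant of the worst sequence of knots for particle overhead.

## 4 Finite-sample error from the asymptotic variance

The upper bound in Theorem 3.5 comes from an inequality that does not involve knots.

**Theorem 4.1** (Universal error bound). *For every model with horizon $n\ge2$ and every $N\ge1$,*

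$$\mathbb E\Big|\frac{Z^N}{Z}-1\Big|\le100\,\frac{\sqrt n}{\log n}\,\frac{\sigma}{\sqrt N}.$$

We obtain it from two bounds, suited to large and small asymptotic variance respectively.

**Proposition 4.2** (Component bounds). *For every model and every $N\ge1$, the following hold.*

1. *For all $\lambda\ge2$,*
$$\sqrt N\,\mathbb E\Big|\frac{Z^N}{Z}-1\Big|\le7\sqrt{\lambda(n+1+4\sigma^2)}+\frac{6}{\log(1+\lambda)}\sum_{p=0}^n\sqrt{v_p}.$$
2. *Whatever the horizon, $\sqrt N\,\mathbb E|Z^N/Z-1|\le6\sigma(2+\sigma)$.*

To prove Part 1, we give the initial particles random colours, which their descendants inherit. A large error requires some colours to acquire much more than their share of the estimate. We show that an entropy of these shares grows by about $\sqrt{v_p/N}$ at time $p$. Concentrating a given amount of mass by a factor $\lambda$ costs that amount times $\log\lambda$ in entropy, which is the source of the logarithm.

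Grouping particles by their initial ancestors is familiar from variance estimation (Chan and Lai, 2013; Lee and Whiteley, 2018). Entropy and mean absolute error play related roles in the analysis of importance sampling by Chatterjee and Diaconis (2018).

**Corollary 4.3** (Finite-sample guarantee for knots). *Let $n\ge2$ and $\mathcal M^*\preccurlyeq\mathcal M$. For every $\hat\eta_n$-integrable $\varphi\ge0$ and every $N\ge1$,*

$$\frac{\mathbb E|\hat\gamma_n^{*N}(\varphi)-\hat\gamma_n(\varphi)|}{Z}\le100\,\frac{\sqrt n}{\log n}\,\frac{\hat\sigma(\varphi)}{\sqrt N}.$$

Theorem 4.1 also bounds sampling error. By unbiasedness, $\hat\eta_n(\mathsf S)-\mathbb E\hat\eta_n^N(\mathsf S)=\mathbb E[(Z^N/Z-1)\hat\eta_n^N(\mathsf S)]$ for every measurable set $\mathsf S$. The total variation distance between $\mathbb E\hat\eta_n^N$ and $\hat\eta_n$ is thus at most $\frac12\mathbb E|Z^N/Z-1|$. If the terms $v_p$ are uniformly bounded, as they are under the coverage and $\chi^2$ conditions of Golowich et al. (2026), then $O(n^2/\log^2n)$ particles give any fixed accuracy. Their bound gives $O(n^2)$.

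## 5 A worst case for adapted knots

The next model subjects each path to about $\log n$ tests, at times chosen at random by the path.

**Example 5.1** (Scheduled tests). Fix $\delta\in(0,1/2)$, an integer $n\ge3/\delta^2$ and a number $V\ge2\cdot10^6\,n/\delta^5$. Set

$$m=\lceil\log_2n\rceil,\qquad L=\Big\lfloor\frac{n-1}{2m}\Big\rfloor,\qquad r=\frac{48m}{V}.$$

With probability $\delta$, the chain starts in an absorbing state $\circ$, where every potential equals 1. Otherwise it is *active*. We write $\mathsf B$ for the set of active states.

An active chain uses independent variables $U_1,C_1,\dots,U_m,C_m$. Here $U_j$ is uniform on the block $[(j-1)L+1:jL]$ and $C_j$ is a fair coin with values in $\{0,1\}$. The state $X_p$ lists the variables revealed by time $p$, according to this schedule:

- $U_1$ and $C_1$ are revealed at time 0;
- for $j<m$, $U_{j+1}$ is revealed at time $2U_j-1$ and $C_{j+1}$ at time $2U_j$.

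Test $j$ occupies times $2U_j-1$ and $2U_j$, with potentials

$$G_{2U_j-1}=rC_j+L(1-C_j),\qquad G_{2U_j}=2C_j/r.$$

All other potentials along the path equal 1. Let $\mathcal M^*$ result from the adapted knotset.

The two potentials of test $j$ multiply to $2C_j$, so $Z=1$ and $\hat\eta_n(\mathsf B)=1-\delta$. Also $M_n=\mathrm{Id}$ and $G_n=1$.

For $p\ge1$, the value of $G_p$ is determined by $X_{p-1}$. Hence $M_p^{G_p}=M_p$ and $M_p(G_p)=G_p$. By (4), a particle of $\mathcal M^*$ at time $p\ge1$ carries the state $X_{p-1}$ and has potential $G_p$. The only effect of the knotset is that each move is made after the corresponding resampling step. The fully-adapted filter is the same particle system with time shifted by one, so its normalising constant estimate has the law of $Z_*^N$.

**Theorem 5.2** (Failure of the adapted knot-model). *The models of Example 5.1 have the following properties.*

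1. *For every $p$, both $v_p$ and $v_p^*$ are at most $V/n$.*
2. *For every $N\ge V$ and every $\varphi$ with values in $[0,1]$, the bootstrap filter satisfies $\operatorname{Var}\{\hat\gamma_n^N(\varphi)\}\le V/N$.*
3. *For every $N$ with $V\le N\le10^{-4}\,Vn/\log^2n$,*
$$\mathbb P\big\{Z_*^N\le2\delta\ \text{ and }\ \hat\eta_n^{*N}(\mathsf B)\le\delta\big\}\ge1-\delta.$$

In the range of Part 3, the adapted filter misses almost all of the normalising constant. It also assigns probability at most $\delta$ to an event of probability $1-\delta$. At the top of this range, the relative variance of the bootstrap estimate is $O(\log^2n/n)$.

The mechanism is as follows. A particle that survives a test receives a large weight and starts a large family, whose members share the time of their next test. In the bootstrap filter they also share their next coin. In the adapted filter that coin is tossed after the particle has been copied, so the family contains both values.

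At the next test, the members with coin 0 receive weight $L$, crowd out those with coin 1, and then die. Fewer particles survive, and each must carry more mass. When $N$ is below a constant multiple of $L/r$, this mass grows geometrically from test to test. After $m$ tests it is so large that, by unbiasedness, such a survivor can exist only with small probability.

Now take $\delta=1/8$ and $V=vn$ for a sufficiently large constant $v$. The bootstrap filter is accurate with order $n$ particles, whilst the fully-adapted filter still fails with a small constant multiple of $n^2/\log^2n$. Together with Theorem 4.1, this shows that $n^2/\log^2n$ is the exact worst-case order for models with $\max_pv_p\le v$. It also shows that the factor $\sqrt n/\log n$ in Theorem 4.1 is optimal.

## 6 Discussion

The ordering of Bon and Lee (2025) has a finite-sample counterpart for arbitrary models, at the price of a factor of order $n/\log^2n$ in the number of particles. Our upper bound uses only the fact that knots do not increase the asymptotic variance. The lower bound shows that the additional structure of knots gives no further protection in the worst case.

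The example is not an argument against adaptation in stable models. It has long memory and potentials that vanish or grow with $n$. It does show that small asymptotic variance terms, together with good finite-sample behaviour of the original filter, do not ensure that adaptation is safe at the same $N$.

The proof of Theorem 4.1 uses non-negativity of the test function and the product moments of multinomial resampling. We have not determined the overhead for signed test functions or for other resampling schemes. Nor have we determined how it depends on the number of non-trivial knots applied.

## A Proof of main results

Throughout the appendices, $\nu_p$ denotes the measure $\nu_p(f)=\mathbb E[A_p\mu_p(f)]$. We often use the identity $\mathbb E|T-1|=2\mathbb E(T-1)_+=2\mathbb E(1-T)_+$, valid when $\mathbb ET=1$.

### Proposition 3.3

*Proof.* Part 1. Here $Z=1$, $h_0=1$, $h_1=2CY$ and $h_2=h_3=2C$. By (12), it suffices to bound each $\nu_p(h_p^2)$ uniformly in $N$.

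We have $\nu_0=\gamma_0$. Since $G_0\le1$, (13) gives $\nu_1\le2\gamma_1$, so $\nu_1(CY^2)\le\mathbb EY$. Using (13) again, with $G_2C=C$,

$$\nu_2(C)\le\tfrac12+\tfrac12+\nu_1(CY^2),\qquad \nu_3(C)\le\tfrac14\mathbb E(1+Y)+\tfrac14\mathbb E(1+Y)+\nu_1(CY^2)+\nu_2(C).$$

These bounds are finite and do not depend on $N$.

In $\mathcal M^*$, the state at time 1 is $Y$ and the coin is tossed at time 2. Expand $\mathbb E(Z_*^N)^2$ backwards using (1). Keep only the second term at times 3 and 1, and only the first at times 2 and 0. With $\alpha=1-1/N$, and omitting asterisks on the measures,

$$\begin{aligned}\mathbb E(Z_*^N)^2&\ge N^{-1}\,\mathbb E[\gamma_2^N(G_2)\,\gamma_2^N(4C)]\\&\ge\alpha N^{-1}\,\mathbb E[\gamma_1^N\{Y(1+Y)/2\}\,\gamma_1^N(2Y)]\\&\ge\alpha N^{-2}\,\mathbb E[\gamma_0^N(1/Y)\,\gamma_0^N\{Y(1+Y)\}]\\&\ge\alpha^2N^{-2}\,\mathbb E(1/Y)\,\mathbb E\{Y(1+Y)\}=\infty.\end{aligned}$$

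Part 2. Here $Z=1-a^{-4}$. With probability at least $1-Na^{-4}$, all bootstrap particles start at 0, and then $Z^N=1\ge Z$. The mean absolute relative error is therefore at most $2Na^{-4}$, which is at most $2/a$ for $N\le a^3$. Also $v_0\le1$ and $v_1=a/(1-a^{-4})\le2a$. For $N\ge a^3$, (3) bounds the error by $3\sqrt{a/N}\le3/a$.

In $\mathcal M^*$, each terminal particle equals 0 with probability at most $1/a$. If none does, then $Z_*^N=0$. ∎

### Theorem 3.5

*Proof.* Under (5), Proposition B.1 gives $\sigma^2\le\varepsilon^2N_0$. Corollary 4.3 with $\varphi=1$ then gives the upper bound with $c_2=10^4$.

For the lower bound, let $n$ be large enough that $n/\log^2n\ge10^4$. Take Example 5.1 with $\delta=1/8$ and an admissible integer $V\ge192n^2/\varepsilon^2$. Replace its terminal potential by $\varepsilon+(1-\varepsilon)1_{\{\circ\}}/\delta$. This changes neither particle system and preserves $Z=1$. The new estimate is

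$$Z^N=\varepsilon\,\gamma_n^N(1)+(1-\varepsilon)\,\gamma_n^N(\{\circ\})/\delta,$$

and similarly for $\mathcal M^*$. By Part 2 of Theorem 5.2 and (10), for $N\ge V$ its standard deviation is at most

$$\varepsilon\sqrt{V/N}+\sqrt{24(n+1)/N}\le2\varepsilon\sqrt{V/N}.$$

Thus (5) holds with $N_0=4V$.

In $\mathcal M^*$, the mass of $\circ$ is a martingale with mean $\delta$, and $\mathbb EA_p^*\le3/2$ by (8) and Theorem 2.1. Applying (2) and the Cauchy–Schwarz inequality to its $n$ increments gives, for $N\ge V$,

$$\mathbb E|\gamma_n^{*N}(\{\circ\})/\delta-1|\le n\sqrt{12/N}\le\varepsilon/4.$$

Take $N=\lfloor10^{-4}Vn/\log^2n\rfloor\ge V$. Part 3 of Theorem 5.2 gives

$$\mathbb E|\gamma_n^{*N}(1)-1|\ge2(1-\delta)(1-2\delta)=21/16.$$

Hence $\mathbb E|Z_*^N-1|\ge17\varepsilon/16>\varepsilon$, and so $\Lambda_n(\varepsilon)\ge N/(4V)$. Letting $V\to\infty$ gives $c_1=10^{-4}/4$. ∎

### Theorem 4.1

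*Proof.* We use $\log n\le n^t/(et)$ for $t>0$. If $\sigma^2\le\sqrt n$, Part 2 of Proposition 4.2 bounds $\sqrt N\,\mathbb E|Z^N/Z-1|$ by $18n^{1/4}\sigma\le27\sigma\sqrt n/\log n$.

If $\sigma^2>\sqrt n$, then $n+1+4\sigma^2\le\frac92\sqrt n\,\sigma^2$. Apply Part 1 with $\lambda=2n^{1/4}$ and use $\sum_p\sqrt{v_p}\le\sigma\sqrt{3n/2}$. The resulting bound is at most

$$21n^{3/8}\sigma+\frac{30\sigma\sqrt n}{\log n}\le\frac{92\sigma\sqrt n}{\log n}.\qquad∎$$

### Proposition 4.2

*Proof.* We may assume $\sigma^2<\infty$. Multiplying potentials by positive constants changes neither $Z^N/Z$ nor $v_p$, so we may also assume that $Z=1$ and $\gamma_p(1)=1$ for all $p$. Then

$$\mathbb EA_p=1,\qquad\gamma_p(h_p)=1,\qquad v_p=\gamma_p\{(h_p-1)^2\}.$$

Part 1. Put $S=n+1+4\sigma^2$. The mean absolute error is at most 2, so we may assume $\lambda S\le N$.

Fix an integer $\kappa\ge1$ and put $b=1/\kappa$. Add to the initial state an independent uniform colour in $[1:\kappa]$, which never changes and does not affect the kernels or potentials. The law of $Z^N$ is unchanged. Let $1_k$ indicate colour $k$. Then $W_p^k=\gamma_p^N(h_p1_k)$ is a non-negative martingale with $W_{-1}^k=b$, and $Z^N=\sum_kW_n^k$.

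*Step 1: growth of entropy.* For $w\ge0$, define

$$F(w)=(w+b)\log\frac{w+b}{2b}-(w-b).$$

This function is non-negative and $F(b)=0$. Fix $p$ and put

$$B_k=\mu_p(h_p^2\,1_{\{h_p>2\}}1_k),\qquad\beta=\gamma_p(h_p^2\,1_{\{h_p>2\}})\le4v_p.$$

By (2), the conditional variance $s_k^2$ of $W_p^k$ is at most $A_p(2W_{p-1}^k+B_k)/N$.

Let $u=W_{p-1}^k+b$ and $T=(W_p^k+b)/u$. The conditional mean of $T$ is 1. Jensen's inequality under the conditional law tilted by $T$ gives

$$\begin{aligned}\mathbb E[F(W_p^k)\mid\mathcal F_{p-1}]-F(W_{p-1}^k)&=u\,\mathbb E[T\log T\mid\mathcal F_{p-1}]\\&\le u\log(1+s_k^2/u^2)\\&\le\frac{2A_p}{N}+\min\Big\{\frac{\kappa A_pB_k}{N},\sqrt{\frac{A_pB_k}{N}}\Big\}.\end{aligned}$$

The last line uses $\log(1+x+y)\le x+\min(y,\sqrt y)$ for $x,y\ge0$, together with $u\ge\max(W_{p-1}^k,b)$.

Let $J$ be the least number of the $B_k$ that must be deleted to leave a sum of at most $2\beta$. Propositions B.2 and B.3 give $\mathbb E[J\sum_kB_k]\le2\beta$. Use the square-root bound for the $J$ deleted colours and the linear bound for the others. The sum of the conditional increments is then at most

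$$\frac{2\kappa(1+\beta)A_p}{N}+\Big(\frac{A_p}{N}\,J\sum_kB_k\Big)^{1/2}.$$

By the Cauchy–Schwarz inequality, its mean is at most $2\kappa(1+4v_p)/N+\sqrt{8v_p/N}$. Summing over $p$,

$$\mathbb E\sum_kF(W_n^k)\le\frac{2\kappa S}{N}+\sqrt{\frac8N}\sum_{p=0}^n\sqrt{v_p}.\tag{6}$$

*Step 2: from entropy to error.* We use a logarithmic truncation in the spirit of Catoni (2012). Put $\theta=\kappa/(2\lambda)$, $D_k=W_n^k-b$ and $\Pi=\prod_k(1+\theta D_k)$.

Each factor of $\Pi$ equals $(1-\theta b)+\theta W_n^k$, and both coefficients are positive. Expanding the product and applying Proposition B.2 gives $\mathbb E\Pi\le1$. Hence $\mathbb E(\log\Pi)_+\le1/e$. With $\rho(d)=d-\theta^{-1}\log(1+\theta d)\ge0$, we have

$$Z^N-1=\theta^{-1}\log\Pi+\sum_k\rho(D_k).$$

We claim that

$$\log(1+\lambda)\,\rho(d)\le F(b+d)\qquad\text{for }d\ge-b.\tag{7}$$

Both sides vanish at $d=0$. Writing $x=\theta d$, we have $\rho'(d)=x/(1+x)$ and $F'(b+d)=\log(1+\lambda x)$. For $x\ge0$, concavity and monotonicity give

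$$\log(1+\lambda x)\ge\min(x,1)\log(1+\lambda)\ge\rho'(d)\log(1+\lambda).$$

For $-1/(2\lambda)\le x<0$, both derivatives are negative and

$$|F'(b+d)|\ge\lambda|x|\ge(\lambda-\tfrac12)|\rho'(d)|\ge\log(1+\lambda)\,|\rho'(d)|,$$

since $\lambda\ge2$. Integrating from zero proves (7).

Combining (6) and (7),

$$\mathbb E|Z^N-1|=2\mathbb E(Z^N-1)_+\le\frac{4\lambda}{e\kappa}+\frac{2}{\log(1+\lambda)}\Big(\frac{2\kappa S}{N}+\sqrt{\frac8N}\sum_p\sqrt{v_p}\Big).$$

Choose $\kappa=\lceil\sqrt{\lambda N/S}\rceil$. Since $\sqrt{\lambda N/S}\ge2$, we have $\kappa\le\frac32\sqrt{\lambda N/S}$. Part 1 follows because $4/e+6/\log3<7$ and $2\sqrt8<6$.

Part 2. Put $H_p=\mu_p\{(h_p-1)^2\}$ and $H=\sum_pH_p$, so that $\mathbb EH=\sigma^2$. The inequality $1\le2h_p+(h_p-1)^2$ gives $A_p\le2W_{p-1}+H_p$.

Let $\tau$ be the first $p$ with $W_p>2$, or $n$ if there is none. By (2), the conditional variances of the martingale stopped at $\tau$ sum to at most

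$$\frac1N\sum_{p\le\tau}A_pH_p\le\frac{4H+H^2}{N}.$$

Part 1 of Proposition B.4 gives $\mathbb E|W_\tau-1|\le3(2\sigma+\sigma^2)/\sqrt N$. Finally, $(1-W_n)_+\le|W_\tau-1|$, so $\mathbb E|W_n-1|\le2\mathbb E|W_\tau-1|$. ∎

### Corollary 4.3

*Proof.* If $\hat\gamma_n(\varphi)=0$, the estimate is zero almost surely. Otherwise, replace the terminal potential of $\mathcal M^*$ by $G_n\varphi$. The new normalising constant is $\hat\gamma_n(\varphi)$, and its relative asymptotic variance is $\hat\sigma_*^2(\varphi)/\hat\eta_n(\varphi)^2$. Apply Theorem 4.1 and then Theorem 2.1. ∎

### Theorem 5.2

*Proof.* Since $n\ge12$, the parameters satisfy $L\ge1$, $2mL<n\le4mL$, $m\le2\log n$ and $r\le1$.

A completed test has mean weight 1. An active path is halfway through a test at a given time with probability at most $1/L$, and the first potential of a test has mean $(r+L)/2$. Therefore

$$\gamma_p(1)\le3/2\quad\text{for all }p.\tag{8}$$

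A state $x_p$ determines its predecessors $x_q$ for $q\le p$. Consequently $\gamma_q\{g\cdot Q_{q,p}(f)\}=\int g(x_q)f(x_p)\,\gamma_p(\mathrm dx_p)$ for $f,g\ge0$. The same holds in $\mathcal M^*$.

Part 1. In either model, $h_p\le2$ unless the state is active and $p=2U_j$ for some $j$. In that case $h_p\le4/r$. Under the probability measure $\gamma_n$, the $U_j$ are still uniform given activity, so this case has probability at most $1/L$. Hence, in either model,

$$1+v_p=\gamma_p(1)\int h_p(x_p)\,\gamma_n(\mathrm dx_n)\le\frac32\Big(2+\frac4{rL}\Big)\le3+\frac{V}{2n}.$$

This gives $v_p\le V/n$.

Part 2. Call a state *live* if it is $\circ$ or if all its revealed coins equal 1. Predecessors of live states are live, and $\gamma_n$ is concentrated on live states. We first show that, for every live $x_p$,

$$\sum_{q=0}^pQ_{q,p}(1)(x_q)\le V/3.\tag{9}$$

The summand is the conditional mean, given $X_q=x_q$, of the product of the potentials at times $q,\dots,p-1$. It equals 1 if $x_q=\circ$ or $q=p$. Otherwise, condition also on $U_{1:m}$. The coins not yet revealed at time $q$ are independent, and the tests contribute as follows.

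- A test wholly inside the interval contributes $2C_j$. At most one such test has its coin revealed by time $q$. Together, these tests contribute a mean of at most 2.
- A test with only its second time in the interval contributes $2/r$. This requires $q=2U_j$, which holds for at most $m$ values of $q$, all even.
- A test with only its first time in the interval requires $p=2s$ and $U_j=s$, where $j$ is the block containing $s$. If $C_j$ is revealed by time $q$, the factor is at most 1. Otherwise it is at most $1+L\,1\{U_j=s\}$. This last quantity has conditional mean 2 given $X_q$, unless $U_j$ is already revealed. There is at most one $q$ at which $U_j$ is revealed but $C_j$ is not, and that $q$ is odd.

Each summand is therefore at most 4, except for at most $m$ that are bounded by $8/r$ and one that is bounded by $2(L+1)$. The sum is at most $5n+6+V/6\le V/3$, proving (9).

Now let $N\ge V$. We claim that $\nu_p(f)\le3\gamma_p(f)$ for every $f\ge0$ supported on live states. For such $f$, the function $Q_{q,p}(f)$ is also supported on live states. Induction on $p$, using (13), (8) and (9), gives

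$$\nu_p(f)\le\frac32\gamma_p(f)+\frac3N\int f(x_p)\sum_{q<p}Q_{q,p}(1)(x_q)\,\gamma_p(\mathrm dx_p)\le\frac52\gamma_p(f),$$

which proves the claim.

We may take $\varphi$ to vanish off the live states. Since $0\le\varphi\le1$, (12) and (9) yield

$$\operatorname{Var}\{\gamma_n^N(\varphi)\}\le\frac3N\sum_{q=0}^n\gamma_q\{Q_{q,n}(1)\,Q_{q,n}(\varphi)\}\le\frac VN.$$

For $\varphi=1_{\{\circ\}}$, the middle expression gives the sharper bound

$$\operatorname{Var}[\gamma_n^N(\{\circ\})]\le3(n+1)\delta/N.\tag{10}$$

Part 3. All quantities now refer to $\mathcal M^*$, and we omit the asterisks. The *mass* of a set of particles at time $p$ is $A_p/N$ times their number. The upper bound on $N$ implies

$$Nr\le48\cdot10^{-4}\,\frac{mn}{\log^2n}\le192\cdot10^{-4}\,\frac nm\le\frac L8.\tag{11}$$

*Step 1: the absorbing state.* Let $I_0=\delta$ and $I_p=\gamma_p^N(\{\circ\})$ for $p\ge1$. This is a martingale with conditional variances at most $A_pI_{p-1}/N$.

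By (8), Theorem 2.1 and Markov's inequality, $\sum_{p=1}^nA_p\le15n/(2\delta)$ with probability at least $1-\delta/5$. Let $E_0$ be the event that $|I_p-\delta|\le\delta/2$ for all $p$. Part 2 of Proposition B.4 gives

$$\mathbb P(E_0^c)\le\frac\delta5+\frac{120n}{\delta^2N}\le\frac{2\delta}{5}.$$

*Step 2: founders.* A *$j$-founder* is an active particle at some time $2s$ with $U_j=s$ and $C_j=1$. Its *weight* is its mass multiplied by its potential, namely $w=2A_{2s}/(Nr)$. Call it *heavy* if

$$w\ge\tau_j,\qquad\text{where }\tau_j=\frac{4^{j-1}\delta}{Nr}.$$

On $E_0$ we have $A_p\ge I_p\ge\delta/2$, so every 1-founder is heavy.

Each active terminal particle descends from exactly one $j$-founder, for every $j\in[1:m]$. Given $\mathcal F_{2s}$, the expected terminal mass descending from a founder equals its weight. The weights of all $j$-founders therefore have expected sum $1-\delta$, and the expected number of heavy $j$-founders is at most $1/\tau_j$. In particular, by (11) and $4^m\ge n^2$,

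$$\mathbb P(\text{some }m\text{-founder is heavy})\le\frac{L}{2\delta4^m}\le\frac1{2\delta n}\le\frac\delta5.$$

*Step 3: heaviness is usually inherited.* Fix $j<m$, and condition on $\mathcal F_a$ with $a=2s$. Consider a heavy $j$-founder at time $a$, with weight $w$. Its state contains $U_{j+1}$ but not $C_{j+1}$. Put $b=2U_{j+1}-1$.

For $p\in[a+1:b]$, let $g_p$ and $d_p$ be the masses of its descendants with $C_{j+1}=1$ and $C_{j+1}=0$ respectively. Set $g_a=d_a=w/2$. Each child of the founder tosses its own coin, and the descendants have potential 1 at times strictly between $a$ and $b$. Hence, given $\mathcal F_{p-1}$,

$$d_p\sim\frac{A_p}{N}\,\mathrm{Binomial}(N,d_{p-1}/A_p),\qquad p\in[a+1:b],$$

with $d_p=0$ if $A_p=0$. The same holds for $g_p$. Both processes satisfy the hypotheses of Part 2 of Proposition B.4.

Call this heavy founder *exceptional* if $d_b<w/4$. If it is not exceptional, then $A_{b+1}\ge Ld_b\ge Lw/4$. By (11), every $(j+1)$-founder descending from it then has weight

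$$\frac{2A_{b+1}}{Nr}\ge\frac{Lw}{2Nr}\ge4w\ge\tau_{j+1},$$

and so is heavy.

*Step 4: exceptional founders contribute little.* For $j\in[1:m-1]$, put $S_j=30\cdot2^jL/\delta$ and define

$$E_j=\Big\{\sum_{p=2(j-1)L+1}^{2(j+1)L}A_p\le S_j\Big\}.$$

The sum has mean at most $6L$, so $\sum_{j=1}^{m-1}\mathbb P(E_j^c)\le\delta/5$. Let $Y_j$ be the terminal mass descending from exceptional $j$-founders.

For the founder in Step 3, $E_j$ implies the $\mathcal F_b$-measurable event $\{\sum_{p=a+1}^bA_p\le S_j\}$. Given $\mathcal F_b$, its expected terminal mass is $2g_b$. The inequalities

$$g\le w+\frac{(g-w/2)^2}{2w},\qquad1\{d<w/4\}\le\frac{16(d-w/2)^2}{w^2}$$

imply

$$2g_b\,1\{d_b<w/4\}\le\frac{32(d_b-w/2)^2+(g_b-w/2)^2}{w}.$$

By Part 2 of Proposition B.4, each square, restricted to $\{\sum_{p=a+1}^bA_p\le S_j\}$, has conditional mean at most $2S_jw/N$ given $\mathcal F_a$. Thus each heavy $j$-founder contributes at most $66S_j/N$ in conditional mean to $Y_j1_{E_j}$. Using the expected number of heavy founders from Step 2,

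$$\sum_{j=1}^{m-1}\mathbb E[Y_j1_{E_j}]\le\sum_{j\ge1}\frac{66S_j}{N\tau_j}=\frac{7920\,Lr}{\delta^2}.$$

Since $Lr\le24n/V$, Markov's inequality gives

$$\mathbb P\Big(\sum_jY_j1_{E_j}>\frac{\delta^2}{2}\Big)\le\frac{380160\,n}{\delta^4V}\le\frac\delta5.$$

*Step 5: conclusion.* With probability at least $1-\delta$, all of $E_0,\dots,E_{m-1}$ hold, no $m$-founder is heavy, and $\sum_jY_j\le\delta^2/2$.

On this event, every active terminal particle has a heavy 1-founder and an $m$-founder that is not heavy. By Step 3, one of its founders is exceptional. Hence $\gamma_n^N(\mathsf B)\le\delta^2/2$. As $\delta/2\le I_n\le3\delta/2$, we obtain $Z^N\le2\delta$ and $\hat\eta_n^N(\mathsf B)\le\delta$. ∎

## B Supporting results

The first result is a form of the second-moment expansion of Cérou et al. (2011).

**Proposition B.1** (Second moments). *For $f,g\ge0$,*

$$\mathbb E[\gamma_p^N(f)\gamma_p^N(g)]\le\gamma_p(f)\gamma_p(g)+\frac1N\sum_{q=0}^p\nu_q\{Q_{q,p}(f)\,Q_{q,p}(g)\},\tag{12}$$

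$$\nu_p(f)\le\gamma_p(1)\gamma_p(f)+\frac1N\sum_{q=0}^{p-1}\nu_q\{Q_{q,p}(1)\,Q_{q,p}(f)\}.\tag{13}$$

*Moreover, $\sigma^2\le\liminf_{N\to\infty}N\operatorname{Var}(Z^N/Z)$.*

*Proof.* Iterating (1) and bounding $1-1/N$ by 1 gives (12). For $p\ge1$, (13) is (12) at time $p-1$, applied to $Q_p(1)$ and $Q_p(f)$. For $p=0$ it is an equality.

Let $N\ge2$ and $\alpha=1-1/N$. Keeping only the first term of (1) at each time gives $\nu_p(f)\ge\alpha^p\gamma_p(1)\gamma_p(f)$. Hence, by (1),

$$\mathbb EW_p^2\ge\alpha\,\mathbb EW_{p-1}^2+\alpha^p(1+v_p)/N.$$

It follows that $\mathbb EW_n^2\ge\alpha^{n+1}+\alpha^n(n+1+\sigma^2)/N$. Subtract 1, multiply by $N$ and let $N\to\infty$. ∎

**Proposition B.2** (Product moments of colours). *Colour a model as in the proof of Proposition 4.2. For distinct colours $k_1,\dots,k_j$ and a function $f\ge0$ that does not depend on colour,*

$$\mathbb E\prod_{i=1}^j\gamma_p^N(f1_{k_i})\le\mathbb E\prod_{i=1}^j\mu_p(f1_{k_i})\le\Big(\frac{\gamma_p(f)}{\kappa}\Big)^j.$$

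*Proof.* Expand the first product over particle indices. A particle has only one colour, so only tuples of distinct indices contribute. The conditional mean given $\mathcal F_{p-1}$ is therefore

$$\frac{N(N-1)\cdots(N-j+1)}{N^j}\prod_{i=1}^j\mu_p(f1_{k_i}),$$

which proves the first inequality. The second is an equality for $p=0$. It follows for all $p$ by induction, since $\mu_p(f1_k)=\gamma_{p-1}^N\{Q_p(f)1_k\}$. ∎

**Proposition B.3** (Deleting large terms). *Let $B_1,\dots,B_\kappa\ge0$ satisfy $\mathbb E\prod_{k\in\mathsf I}B_k\le(\beta/\kappa)^{|\mathsf I|}$ for every $\mathsf I\subseteq[1:\kappa]$. Let $J$ be the least number of terms whose deletion leaves a sum of at most $2\beta$. Then $\mathbb E[J\sum_kB_k]\le2\beta$.*

*Proof.* The case $\beta=0$ is immediate. Otherwise, put $B=\sum_kB_k$. On $\{J>j\}$, deleting any $j$ or fewer terms leaves a sum greater than $2\beta$. Summing successively over $k_j,\dots,k_0$ therefore gives

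$$\sum_{k_0,\dots,k_j\ \text{distinct}}B_{k_0}\cdots B_{k_j}\ge(2\beta)^jB\,1\{J>j\}.$$

The left side has mean at most $\beta^{j+1}$. Thus $\mathbb E[B\,1\{J>j\}]\le2^{-j}\beta$, and summing over $j\ge0$ completes the proof. ∎

**Proposition B.4** (Martingale bounds). *Let $(D_p)_{p=a}^b$ be a martingale with conditional variances $s_p^2=\operatorname{Var}(D_p\mid\mathcal F_{p-1})$.*

1. *(Lenglart, 1977.) With $T=\sum_{p=a+1}^bs_p^2$, we have $\mathbb E|D_b-D_a|\le3\,\mathbb E\sqrt T$.*
2. *Suppose $D_p\ge0$ and $s_p^2\le A_pD_{p-1}/N$, where $A_p\ge0$ is $\mathcal F_{p-1}$-measurable. Then, for $S>0$,*
$$\mathbb E\Big[\max_p(D_p-D_a)^2\;1\Big\{\sum_{p=a+1}^bA_p\le S\Big\}\;\Big|\;\mathcal F_a\Big]\le\frac{4SD_a}{N}.$$

*Proof.* Part 1. Stop the martingale just before the sum of its conditional variances exceeds $x^2$. Chebyshev's inequality gives

$$\mathbb P(|D_b-D_a|>x)\le\mathbb P(T>x^2)+x^{-2}\,\mathbb E\min(T,x^2).$$

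Integrating over $x>0$ gives $\mathbb E\sqrt T+2\,\mathbb E\sqrt T$.

Part 2. The indicators $e_p=1\{\sum_{q=a+1}^pA_q\le S\}$ are predictable. On the event in question, the martingale $\tilde D_p=\sum_{q=a+1}^pe_q(D_q-D_{q-1})$ equals $D_p-D_a$ for all $p$. Moreover,

$$\mathbb E[\tilde D_b^2\mid\mathcal F_a]\le\frac1N\sum_p\mathbb E[e_pA_pD_{p-1}\mid\mathcal F_a]=\frac1N\,\mathbb E\Big[D_b\sum_pe_pA_p\;\Big|\;\mathcal F_a\Big]\le\frac{SD_a}{N}.$$

Doob's $L^2$ inequality gives the result. ∎
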